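# The Learning Curves of Competitive Distribution Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A competitive distribution estimator is judged by its excess loss over a genie that knows the distribution but must treat equally frequent symbols alike. The worst-case excess loss is about $n^{-1/2}$, yet the distributions that force it change with the sample size $n$, while a data source stays the same as its sample grows. This paper asks how hard one distribution can be at all sample sizes together. Up to a polynomially smaller error, we determine every curve that a fixed distribution can force on all estimators, and show that one linear-time estimator meets the resulting limits. A nonincreasing loss sequence can be forced forever if and only if it is square-summable. The largest possible sum of squared losses over large sample sizes is $\pi/2$. Zipf distributions approach this value as their exponent decreases to one, and every distribution that comes close must obey Zipf's law. The min-max cumulative excess loss over $N$ steps is asymptotic to $\sqrt{N\log 2}$.

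## 1 Outline

Section 2 describes the setting, earlier work, the estimator, and the results. Section 3 proves the upper bound, Theorem 1, and Section 4 proves the matching lower bound, Theorem 2. Sections 5 to 8 derive Corollary 1 (an integral test), Corollary 2 (the constant $\pi/2$), Corollary 3 (Zipf's law), and Corollary 4 (weighted and cumulative losses).

## 2 Setting and Results

**Excess loss** Let $X_1,X_2,\ldots$ be independent draws from a distribution $p$ over a finite or countable alphabet. After $n$ draws, let $N_x$ be the multiplicity of symbol $x$, let $\Phi_\mu$ be the number of symbols of multiplicity $\mu$, and let $M_\mu$ be their total probability. The *profile* is $(\Phi_\mu)_{\mu\ge1}$, and $D_\Phi$ counts its nonzero entries.

An *estimator* maps the profile to a probability vector $\hat M$ on $\{0\}\cup\{\mu\ge1:\Phi_\mu>0\}$. It assigns $\hat M_\mu/\Phi_\mu$ to each symbol of multiplicity $\mu\ge1$, and $\hat M_0$ to the event that the next symbol is new. The genie is bound by the same format but uses the true $M$. The estimator's excess KL loss [2] and its expectation are

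$$\ell_n(p,\hat M):=\sum_{\mu\ge0}M_\mu\log\frac{M_\mu}{\hat M_\mu},\qquad r_n(p,\hat M):=\mathbb E[\ell_n(p,\hat M)].$$

Logarithms are natural, and a tilde hides powers of $\log n$.

**Prior work** The min-max excess loss is $\tilde\Theta(n^{-1/2})$ [2, 3]. Hao and Orlitsky [1] gave the adaptive bound $\tilde O(D_\Phi/n)$, and later proved it tight up to logarithmic factors over distributions with a given bound on $D_\Phi$ [4]. Han, Niles-Weed, Shen, and Wu [5] obtained near-optimal rates against a weaker genie that knows only the multiset of probabilities. The lower bounds in this literature choose $p$ after $n$.

Rates for a fixed distribution have been studied in classification [6, 7]. We know of no counterpart for competitive estimation. Bounds with unspecified logarithmic factors cannot supply one, because the dividing line turns out to separate $1/\sqrt{n\log n}$ from $1/(\sqrt n\log n)$. Nor can counting alone, since the sequence $1,2,2,3,3,3,\ldots$ has $D_\Phi\sim\sqrt{2n}$ at all times.

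**Estimator** Let $\kappa:=n^{-0.02}$. For a multiplicity $\mu\ge1$, let $b:=\lceil n^{-0.07}\sqrt\mu\rceil$ and $K(i):=(b-|i|)_+/b^2$, and define

$$\hat\theta_\mu:=(\mu+1)\,\frac{\kappa+\sum_iK(i)\Phi_{\mu+1+i}}{\kappa+\sum_iK(i)\Phi_{\mu+i}}.$$

For $\mu=0$ and each observed multiplicity, set

$$\hat S_\mu:=\begin{cases}(\mu+1)(\Phi_{\mu+1}+1)&\text{if }\mu<n^{0.24},\\ \Phi_\mu\hat\theta_\mu&\text{if }n^{0.24}\le\mu\le n^{0.51},\\ \mu\Phi_\mu&\text{if }\mu>n^{0.51}.\end{cases}$$

The estimator $\hat M^*$ is $\hat S$ normalized to sum to one. It is computable in $O(n)$ operations from the multiplicities.

**Learning curves** Let $\mathcal W$ be the set of nonincreasing functions $w:(0,\infty)\to[0,\infty)$ with $\|w\|^2:=\int_0^\infty w^2\le2$. Define

$$\Gamma_w(n):=\frac1{2n}\int_0^\infty w(t)e^{-t/n}\,dt.$$

We compare functions with distributions through

$$G_w(u):=\int_0^\infty(w(t)-u)_+\,dt,\qquad G_p(u):=|\{x:p_x>u\}|,\qquad u>0.$$

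Note that $\int G_w=\|w\|^2/2$ and $\int G_p=1$. The two theorems below show that the curves $\Gamma_w$ describe what a single distribution can force. Here $C$ is an absolute constant.

**Theorem 1.** *For every $p$ there is a $w\in\mathcal W$ with $G_w\le G_p$ such that for every $n$, both in expectation and with probability at least $1-n^{-10}$,*

$$\ell_n(p,\hat M^*)\le\Gamma_w(n)+Cn^{-0.505}.$$

**Theorem 2.** *For every $w\in\mathcal W$ there is a distribution $p$ with $|G_p-G_w|\le1$. For any such $p$, any estimator $\hat M$, even one designed for $p$, and every $n$, both in expectation and with probability at least $1-n^{-10}$,*

$$\ell_n(p,\hat M)\ge\Gamma_w(n)-Cn^{-0.505}.$$

**Consequences** The first corollary identifies the rates that can persist.

**Corollary 1.** *Let $\rho_n$ be positive and nonincreasing. There is a distribution under which every estimator almost surely has $\ell_n\ge\rho_n$ for all large $n$ if and only if $\sum_n\rho_n^2<\infty$.*

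Each distribution thus has a finite amount of hardness to spread over the sample sizes. The next corollary gives the largest amount.

**Corollary 2.** *For every $m\ge1$,*

$$\frac\pi2\le\inf_{\hat M}\sup_p\sum_{n\ge m}r_n(p,\hat M)^2\le\frac\pi2+O(m^{-0.005}).$$

*The upper bound is achieved by $\hat M^*$. The lower bound is forced by the Zipf distributions $p_i=i^{-\alpha}/\zeta(\alpha)$ as $\alpha\downarrow1$.*

Power laws motivate [1] as examples of simple distributions. Over a whole learning curve, those with exponent near one are the hardest, and nothing very different is as hard.

**Corollary 3.** *Suppose that $p_1\ge p_2\ge\cdots$ and $\sum_{n\ge m}r_n(p,\hat M^*)^2\ge\pi/2-\eta$ for some $\eta\ge0$. Then for every integer $s\ge2$,*

$$\sum_{i\ge1}\Big|p_i-\frac{p_{\lceil i/s\rceil}}s\Big|=O\Big(\sqrt{\eta+m^{-0.005}}\,\log s\Big).$$

In words, multiplying the rank by $s$ divides the probability by $s$, up to a small $\ell_1$ error. The last corollary solves the min-max problem for any weighting of the sample sizes.

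**Corollary 4.** *Uniformly over finitely supported weights $\omega_n\ge0$ on $n\ge m$,*

$$\inf_{\hat M}\sup_p\sum_n\omega_nr_n(p,\hat M)=\big(1+O(m^{-0.005})\big)\sqrt{\frac12\sum_{i,j}\frac{\omega_i\omega_j}{i+j}}.$$

*Moreover,*

$$\inf_{\hat M}\sup_p\sum_{n=1}^Nr_n(p,\hat M)=\sqrt{N\log2}+O(N^{0.495}).$$

*The estimator $\hat M^*$ achieves both upper bounds.*

A single weight gives $1/(2\sqrt n)$. Summing these values would give $\sqrt N$, whereas one distribution can force only about $0.833\sqrt N$.

**Scope and sources** The exponents in the estimator and the error terms are not optimized, and the theorems do not resolve curves below $n^{-0.505}$. Smoothing the profile goes back to Good [8], and combining it with the Good-Turing and empirical estimators follows [1, 3]. We also use Robbins's posterior-moment formula [9] and the classical $L^2$ bound for the Laplace transform [10]. Our lower bound replaces a fixed multiset by an independent prior, an idea developed in other forms in [5, 11]. A different variational route to Zipf's law, through the entropy of the multiplicities at one sample size, appears in [12].

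## 3 Proof of Theorem 1

**Proof sketch** Small and large multiplicities contribute little. For the others, the error has two parts. One comes from smoothing and is of lower order. The other is a posterior variance, and summation by parts shows that it costs at most $1/(2n)$ per occupied multiplicity on average. We then bound the number of occupied multiplicities, for all $n$ at once, by the Laplace transform of one function $w$. The constraint $\sum_xp_x=1$ becomes $\|w\|^2\le2$.

### Poisson Sampling

Every $\hat S_\mu$ lies between $(n+1)^{-2}$ and $(n+1)^4$, so $\ell_n(p,\hat M^*)=O(\log(n+1))$ always. It therefore suffices to prove the probability bound for large $n$.

Call a quantity *negligible* if it is $O(n^{-a})$ for every $a$, uniformly in $p$. A statement holds *typically* if it fails with negligible probability. Write

$$\lambda_x:=np_x,\qquad P_\lambda(\mu):=e^{-\lambda}\frac{\lambda^\mu}{\mu!},\qquad S_\mu:=nM_\mu,\qquad f(z):=1-e^{-z}.$$

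In this section we take independent $N_x\sim\mathrm{Poi}(\lambda_x)$ and keep $n$ in the estimator's definition. Conditioning on $\sum_xN_x=n$ recovers the original model and multiplies failure probabilities by $O(\sqrt n)$, so typical statements carry over. For $\mu\ge1$ let $\phi_\mu:=\mathbb E[\Phi_\mu]$, and let

$$\bar D:=\sum_{\mu\ge1}f(\phi_\mu).$$

Since $\sum_\mu\mu\phi_\mu=n$, we have $\bar D\le2\sqrt n$. Typically $\sum_xN_x\le2n$.

The function $d(a,s):=a\log(a/s)-a+s$ satisfies $d(a,s)\le(a-s)^2/s$ and, by Taylor's theorem,

$$\frac{(a-s)^2}{2\max\{a,s\}}\le d(a,s)\le\frac{(a-s)^2}{2\min\{a,s\}}.\tag{1}$$

Because $\sum_\mu S_\mu=n$ and $\log z\le z-1$, normalization can only help:

$$n\,\ell_n(p,\hat M^*)\le\sum_\mu d(S_\mu,\hat S_\mu).\tag{2}$$

Call a pair $(x,\mu)$ *close* if $|\sqrt{\lambda_x}-\sqrt\mu|\le\log n$.

**Lemma 1.** *The sum of $P_{\lambda_x}(\mu)$ over the pairs that are not close is negligible. Further, let $|c_x(\mu)|\le n^2$ for all pairs and $|c_x(\mu)|\le B$ for close pairs, where $B\ge1/n$. If $\sum_x\mathbb E|c_x(N_x)|\le AB$, then $\sum_xc_x(N_x)$ is typically within $\tilde O(B\sqrt{1+A})$ of its mean.*

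*Proof.* The Chernoff bound and $d(a,\lambda)\ge(\sqrt a-\sqrt\lambda)^2$ show that $(x,N_x)$ fails to be close with probability at most $2e^{-\log^2n}$. At most $n$ symbols have $\lambda_x\ge1$. For the others, failure requires $N_x\ge j:=\lceil\log^2n\rceil$, which has probability at most $\lambda_x/j!$. Summing proves the first claim.

Now set $c_x(\mu)$ to zero on the pairs that are not close. This typically leaves the sum unchanged and alters its mean negligibly. The new summands are bounded by $B$ and have total variance at most $AB^2$, so Bernstein's inequality applies. □

In particular, typically every $(x,N_x)$ is close, and $1+\Phi_\mu=\tilde\Theta(1+\phi_\mu)$ for all $1\le\mu\le n$.

### Small and Large Multiplicities

Let $\mu<n^{0.24}$. The variable $S_\mu-(\mu+1)\Phi_{\mu+1}$ has mean zero, and Lemma 1 applies to it with $B=\tilde O(\mu+1)$ and $A=2\phi_{\mu+1}$. Hence typically

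$$d(S_\mu,\hat S_\mu)\le\frac{\tilde O\big((\mu+1)^2(1+\phi_{\mu+1})\big)}{(\mu+1)(1+\Phi_{\mu+1})}=\tilde O(\mu+1).$$

These terms contribute $\tilde O(n^{0.48})$ to (2).

For $\mu>n^{0.51}$, closeness gives $|S_\mu-\mu\Phi_\mu|=\tilde O(\Phi_\mu\sqrt\mu)$, so $d(S_\mu,\hat S_\mu)=\tilde O(\Phi_\mu)$. These terms contribute $\tilde O(n^{0.49})$.

It remains to treat the set $\mathcal I$ of integers in $[n^{0.24},n^{0.51}]$.

### The Smoothing Error

Let $\Delta$ denote the forward difference in $\mu$, and define

$$\psi_\mu:=\phi_\mu+\kappa,\qquad\theta_\mu:=(\mu+1)\frac{\psi_{\mu+1}}{\psi_\mu}.$$

**Lemma 2.** *For $n^{0.24}/2\le\mu\le2n^{0.51}$ and $j=1,2,3$, we have $|\Delta^j\psi_\mu|=\tilde O(\mu^{-j/2})\,\psi_\mu$.*

*Proof.* Write $\Delta^jP_\lambda(\mu)=a_j(\mu)P_\lambda(\mu)$. Then

$$a_1(\mu)=\frac\lambda{\mu+1}-1,\qquad a_{j+1}(\mu)=a_1(\mu)a_j(\mu+1)+\Delta a_j(\mu).$$

If $|\sqrt\lambda-\sqrt\mu|\le2\log n$, then $a_1=\tilde O(\mu^{-1/2})$, $\Delta a_1=O(\mu^{-1})$, and $\Delta^2a_1=O(\mu^{-2})$. The recursion gives $a_j=\tilde O(\mu^{-j/2})$ for $j\le3$. Sum over the symbols in this range. The remaining symbols contribute negligibly by Lemma 1, and $\psi_\mu\ge\kappa$ absorbs their contribution. □

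For $\mu\in\mathcal I$, the lemma implies $\theta_\mu=\mu+\tilde O(\sqrt\mu)$, and $\psi_{\mu'}=(1+o(1))\psi_\mu$ whenever $|\mu'-\mu|\le2b$.

**Lemma 3.** *Typically $\hat\theta_\mu=(1+O(n^{-0.06}))\theta_\mu$ for all $\mu\in\mathcal I$, and*

$$\sum_{\mu\in\mathcal I}\Phi_\mu\frac{(\hat\theta_\mu-\theta_\mu)^2}{\theta_\mu}=\tilde O(n^{0.485}).$$

*Proof.* Write $\hat\theta_\mu=(\mu+1)(1+V/U)$, where $U$ is the denominator in its definition. Both $U$ and $V$ involve $O(b)$ profile entries, with coefficients at most $1/b$ and $1/b^2$ in absolute value, respectively. Lemma 1 applies with $A=O(b\psi_\mu)$, and $b\psi_\mu\ge n^{0.03}$.

Since $K$ is symmetric and sums to one, smoothing changes a sequence by at most $b^2$ times its largest second difference in the window. By Lemma 2, typically

$$\frac U{\psi_\mu}=1+\tilde O\Big(\frac{b^2}\mu+\frac1{\sqrt{b\psi_\mu}}\Big),\qquad\frac{V-\Delta\psi_\mu}{\psi_\mu}=\tilde O\Big(\frac{b^2}{\mu^{3/2}}+\frac1{\sqrt{b^3\psi_\mu}}\Big).$$

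Using $|\Delta\psi_\mu|/\psi_\mu=\tilde O(\mu^{-1/2})$ and $b\le\sqrt\mu$, we obtain

$$\frac{|\hat\theta_\mu-\theta_\mu|}\mu=\tilde O\Big(\frac{b^2}{\mu^{3/2}}+\frac1{\sqrt{b^3\psi_\mu}}\Big).$$

The first claim follows from $b\ge n^{0.05}$ and $\psi_\mu\ge n^{-0.02}$. For the second, $\sum_{\mu\in\mathcal I}\Phi_\mu\le2n^{0.76}$ and $\Phi_\mu/\psi_\mu=\tilde O(1/\kappa)$. The sum is therefore

$$\tilde O\Big(\sum_{\mu\in\mathcal I}\Big(\Phi_\mu\frac{b^4}{\mu^2}+\frac\mu{\kappa b^3}\Big)\Big)=\tilde O\Big(n^{0.76-0.28}+n^{0.23}\sum_{\mu\in\mathcal I}\mu^{-1/2}\Big)=\tilde O(n^{0.485}).\qquad□$$

### The Posterior Variance

Even the estimate $\theta_\mu\Phi_\mu$ misses $S_\mu$. With the convention $0/0=0$, we measure its error by

$$Q_\mu:=\frac{(S_\mu-\theta_\mu\Phi_\mu)^2}{\theta_\mu\Phi_\mu}.$$

**Lemma 4.** $\sum_{\mu\in\mathcal I}\mathbb E[Q_\mu]\le\bar D+O(n^{0.49})$.

*Proof.* Fix $\mu$. A Bernoulli variable $I$ and a Poisson variable $Z$ with the same mean can be coupled so that $Z=0$ whenever $I=0$, and then $\mathbb E[Z\mid I]=I$. Since $Q_\mu$ is jointly convex in $(S_\mu,\Phi_\mu)$, replacing each indicator $\mathbb 1_{N_x=\mu}$ by such a Poisson variable can only increase its expectation.

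The means $\lambda_x$ counted in $S_\mu$ now form a Poisson process. Add an independent process of intensity $\kappa P_\lambda(\mu)\,d\lambda$ on $(0,\infty)$, which is empty with probability $e^{-\kappa}$. The combined process has $\mathrm{Poi}(\psi_\mu)$ independent points.

By $\lambda P_\lambda(\mu)=(\mu+1)P_\lambda(\mu+1)$, each point has mean $\theta_\mu$ and second moment $\theta_\mu\theta_{\mu+1}$. Given any positive number of points, $Q_\mu$ therefore has mean $\theta_{\mu+1}-\theta_\mu\ge0$. Hence, in the original model,

$$\mathbb E[Q_\mu]\le e^\kappa f(\psi_\mu)(\theta_{\mu+1}-\theta_\mu)\le(1+O(\kappa))\,f(\psi_{\mu+1})(\theta_{\mu+1}-\theta_\mu),$$

where the last step uses Lemma 2 and the concavity of $f$.

Let $f_\mu:=f(\psi_\mu)$ and $\sigma_\mu:=\theta_\mu-\mu-1=(\mu+1)\Delta\psi_\mu/\psi_\mu$. Then

$$f_{\mu+1}(\theta_{\mu+1}-\theta_\mu)=f_{\mu+1}+\Delta(f_\mu\sigma_\mu)-\sigma_\mu\Delta f_\mu.$$

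Both $\sigma_\mu$ and $\Delta f_\mu$ have the sign of $\Delta\psi_\mu$, so the last term can be dropped. The middle term telescopes to $\tilde O(n^{0.255})$. Finally, $f_\mu\le f(\phi_\mu)+\kappa$ and $\kappa|\mathcal I|\le n^{0.49}$. □

**Lemma 5.** *Typically $\sum_{\mu\in\mathcal I}Q_\mu\le\bar D+O(n^{0.49})$.*

*Proof.* The mean of $S_\mu-\theta_\mu\Phi_\mu$ is $\kappa\sigma_\mu=\tilde O(\sqrt\mu)$. Lemma 1, with $B=\tilde O(\sqrt\mu)$ and $A=1+\phi_\mu$, then shows that typically $Q_\mu\le\tau$ for all $\mu\in\mathcal I$, where $\tau$ is a fixed power of $\log n$.

Define $Q'_\mu$ like $Q_\mu$, but use only the symbols close to $\mu$ and cap the value at $\tau$. Typically $Q'_\mu=Q_\mu$, so $\mathbb E[Q'_\mu]$ exceeds $\mathbb E[Q_\mu]$ at most negligibly.

No symbol is close to two elements of $\mathcal I$ that differ by $q:=\lceil n^{0.26}\rceil$ or more. Thus the $O(n^{0.25})$ variables $Q'_\mu$ in each residue class modulo $q$ are independent. By Hoeffding's inequality, their sum is typically within $\tilde O(n^{0.125})$ of its mean. The total deviation over all classes is $\tilde O(n^{0.385})$, and Lemma 4 completes the proof. □

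For observed $\mu\in\mathcal I$, both $S_\mu$ and $\hat S_\mu$ are typically $(1+O(n^{-0.06}))\theta_\mu\Phi_\mu$. By (1), the triangle inequality, and Lemmas 3 and 5,

$$\sum_{\mu\in\mathcal I}d(S_\mu,\hat S_\mu)\le\frac{1+O(n^{-0.06})}2\Big(\sqrt{\bar D+O(n^{0.49})}+\tilde O(n^{0.2425})\Big)^2.$$

Adding the other multiplicities in (2), we conclude that typically

$$n\,\ell_n(p,\hat M^*)\le\bar D/2+O(n^{0.495}).\tag{3}$$

### One Function for All Sample Sizes

For $j\ge1$, let $I_j:=((j+1)^{-4},j^{-4}]$, let $h_j=\Theta(j^{-5})$ be its length, and let $k_j$ count the probabilities in $I_j$. Spread these $k_j$ symbols evenly over the next interval by setting $\nu:=k_j/h_{j+1}$ on $I_{j+1}$, and let $\nu$ vanish elsewhere. Define $w(t)$ as the Lebesgue measure of $\{u:\nu(u)>t\}$. This nonincreasing function does not depend on $n$.

The set $\{v>u:\nu(v)>t\}$ has measure at least $(w(t)-u)_+$, and every symbol was moved toward zero. Integrating over $t$ gives

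$$G_w(u)\le\int_u^\infty\nu\le G_p(u).$$

Integrating over $u$ gives $\|w\|^2\le2$, so $w\in\mathcal W$. By Fubini's theorem and the Cauchy-Schwarz inequality,

$$n\int_0^\infty f\Big(\frac{\nu(u)}n\Big)du=2n\,\Gamma_w(n)\le\sqrt n.\tag{4}$$

**Lemma 6.** $\bar D\le2n\,\Gamma_w(n)+O(n^{0.49})$.

*Proof.* Since $f$ is subadditive, groups of symbols can be bounded separately. The multiplicities $\mu\le n^{0.49}$ contribute at most $n^{0.49}$, and so do the symbols with $p_x>n^{-0.49}$. By Lemma 1, only close pairs matter. This leaves the intervals $I_j$ that meet $[n^{-0.51}/2,n^{-0.49}]$, for which $j=\Omega(n^{0.1225})$ and $j=O(n^{0.1275})$.

For such $j$, the number of multiplicities close to a symbol in $I_j$ is at most

$$nh_j+\tilde O(\sqrt n/j^2)\le L_j:=(1+n^{-0.1})\,nh_{j+1}.$$

By concavity of $f$, these symbols contribute at most

$$L_jf\Big(\frac{k_j}{L_j}\Big)\le(1+n^{-0.1})\,n\int_{I_{j+1}}f\Big(\frac{\nu(u)}n\Big)du.$$

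Sum over $j$ and apply (4). □

Lemma 6 and (3) prove Theorem 1.

## 4 Proof of Theorem 2

**Proof sketch** We round the relevant probabilities to a grid and make the number of symbols at each grid point Poisson. Given the profile, the masses of different multiplicities are then independent, and each costs any estimator about $1/(2n)$. The total cost falls short with a probability so small that both changes to the model can be undone.

### The Distribution

The function $G_w$ is continuous, tends to zero, and is strictly decreasing where positive. For each integer $1\le i<G_w(0+)$, define $p_i$ by $G_w(p_i)=i$. The number of these values above $u$ lies in $[G_w(u)-1,G_w(u)]$, so their sum is at most $\int G_w\le1$. Giving the remaining mass to one more symbol yields a distribution with $|G_p-G_w|\le1$.

From now on we use only that $|G_p(u)-G_w(u)|\le2$ for $u\ge n^{-0.51}/4$. Since $\ell_n\ge0$, it again suffices to prove the probability bound for large $n$.

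Let $\nu(u)$ be the measure of $\{t:w(t)>u\}$. Then $G_w(u)=\int_u^\infty\nu$, we have $\nu(u)\le2/u^2$, and (4) holds. The nonincreasing function $\varphi(z):=\nu(z/n)/n$ therefore satisfies

$$\varphi(z)\le\frac{2n}{z^2},\qquad\int_0^\infty f(\varphi(z))\,dz=2n\,\Gamma_w(n).$$

For $z'>z\ge n^{0.49}/4$, the number of symbols with $\lambda_x\in(z,z']$ is within $4$ of $\int_z^{z'}\varphi$.

### Regular Multiplicities

Let $R:=\lceil n^{0.3}\rceil$. Let $\mathcal R$ consist of the integers $\mu\in[n^{0.49},n^{0.51}]$ satisfying

$$\varphi(\mu+R)\ge n^{-0.02}\qquad\text{and}\qquad\varphi(\mu-R)\le(1+n^{-0.05})\,\varphi(\mu+R).$$

**Lemma 7.** $\sum_{\mu\in\mathcal R}f(\varphi(\mu))\ge2n\,\Gamma_w(n)-O(n^{0.49})$.

*Proof.* By monotonicity, the sum over all $\mu\ge1$ is at least $2n\Gamma_w(n)-1$. The terms outside $[n^{0.49},n^{0.51}]$ total $O(n^{0.49})$.

The integers violating the first condition form a final segment of this interval. All but $R$ of them have $\varphi(\mu)<n^{-0.02}$, so they contribute $O(n^{0.49})$.

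Over the remaining integers, the nonnegative quantities $\log(\varphi(\mu-R)/\varphi(\mu+R))$ telescope to $O(R\log n)$. Hence only $\tilde O(n^{0.35})$ of them violate the second condition. □

### An Auxiliary Model

Let $h:=n^{0.13}$. For each of the $O(n^{0.38})$ integers $j$ with $n^{0.49}/2\le jh\le2n^{0.51}$, say that $x$ has *type* $j$ and *rounded mean* $\bar\lambda_x:=jh$ if $\lambda_x\in(jh,(j+1)h]$. In this section, $k_j$ denotes the number of symbols of type $j$. At most $2n^{0.51}$ symbols have a type.

Let $\Phi'_\mu$ count the typed symbols of multiplicity $\mu$, and let $\bar S_\mu$ be the sum of their rounded means. With $B:=n^{0.01}$, define

$$T_\mu:=\min\Big\{\frac{|\bar S_\mu-n\hat M_\mu|}{\sqrt{\mu\Phi'_\mu}},\,B\Big\}$$

if $\Phi'_\mu>0$, and $T_\mu:=0$ otherwise.

In the *auxiliary model*, type $j$ has $\mathrm{Poi}(k_j)$ symbols, each with multiplicity $\mathrm{Poi}(jh)$. Untyped symbols have multiplicities $\mathrm{Poi}(\lambda_x)$, and all these variables are independent. If the multiplicities do not sum to $n$, we set $\hat M:=0$.

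**Lemma 8.** *In the auxiliary model, with probability at least $1-2\exp(-n^{0.43})$,*

$$\sum_{\mu\in\mathcal R}T_\mu^2\ge2n\,\Gamma_w(n)-O(n^{0.49}).\tag{5}$$

*Proof.* The numbers of symbols of type $j$ and multiplicity $\mu$ are independent Poisson variables with means $k_jP_{jh}(\mu)$.

Fix $\mu\in\mathcal R$. If $|jh-\mu|\le\sqrt\mu\log n$, then $k_j=(1+O(n^{-0.05}))h\varphi(\mu)$, and $P_\lambda(\mu)$ changes by a factor $1+\tilde O(n^{-0.115})$ across the grid step. The other types contribute negligibly. Hence for $0\le i\le4$,

$$\sum_jk_jP_{jh}(\mu)\Big(\frac{jh-\mu}{\sqrt\mu}\Big)^i=\varphi(\mu)\Big[\int_0^\infty P_\lambda(\mu)\Big(\frac{\lambda-\mu}{\sqrt\mu}\Big)^id\lambda+\tilde O(n^{-0.05})\Big].\tag{6}$$

As a function of $\lambda$, $P_\lambda(\mu)$ is the gamma density with mean and variance $\mu+1$.

The case $i=0$ gives $\Pr(\Phi'_\mu>0)\ge f(\varphi(\mu))-\tilde O(n^{-0.05})$, and these events are independent. Let $D'$ count the $\mu\in\mathcal R$ with $\Phi'_\mu>0$. By Lemma 7 and Hoeffding's inequality, $D'\ge2n\Gamma_w(n)-O(n^{0.49})$ except with probability $\exp(-n^{0.47})$.

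Now condition on all the $\Phi'_\mu$ and on the untyped multiplicities. This fixes the profile, and hence $\hat M$. The sums $\bar S_\mu$ remain independent, and each consists of $\Phi'_\mu$ independent draws from the law giving $jh$ weight proportional to $k_jP_{jh}(\mu)$. For $\mu$ counted by $D'$, equation (6) shows that

$$Y:=\frac{\bar S_\mu-\mathbb E[\bar S_\mu]}{\sqrt{\mu\Phi'_\mu}}$$

has mean zero, variance $1+\tilde O(n^{-0.05})$, and fourth moment $O(1)$. Moreover, $T_\mu=\min\{|Y-y|,B\}$ for a fixed number $y$.

If $|y|>B/2$, then $\mathbb E[T_\mu^2]\ge(B/4)^2\Pr(|Y|\le B/4)\ge1$. Otherwise, with $E:=\{|Y|\le B/2\}$,

$$\mathbb E[T_\mu^2]\ge\mathbb E[(Y-y)^2\mathbb 1_E]\ge\mathbb E[Y^2\mathbb 1_E]-\frac{(\mathbb E[Y\mathbb 1_E])^2}{\Pr(E)}\ge1-O(n^{-0.02}).$$

There are at most $n^{0.51}$ independent terms $T_\mu^2$, each in $[0,n^{0.02}]$. By Hoeffding's inequality, their sum is at least $D'-O(n^{0.49})$ except with probability $\exp(-n^{0.43})$. □

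### Returning to the Sample

We transfer (5) in three steps.

1. Condition on type $j$ having exactly $k_j$ symbols for every $j$. By Stirling's formula, this event has probability at least $\exp(-O(n^{0.38}\log n))$.
2. Replace each $\bar\lambda_x$ by $\lambda_x$. The likelihood ratio has second moment $\exp\big(\sum_x(\lambda_x-\bar\lambda_x)^2/\bar\lambda_x\big)=\exp(O(n^{0.28}))$. By Cauchy-Schwarz, a failure probability $\delta$ becomes at most $\sqrt\delta\exp(O(n^{0.28}))$.
3. Condition on $\sum_xN_x=n$, at the cost of a factor $O(\sqrt n)$.

Thus (5) typically holds for a sample of size $n$ from $p$.

Typically every $(x,N_x)$ is also close. Then for each observed $\mu\in\mathcal R$,

$$\Phi_\mu=\Phi'_\mu,\qquad S_\mu=(1+O(n^{-0.2}))\mu\Phi_\mu,\qquad|S_\mu-\bar S_\mu|\le h\Phi_\mu.$$

Define $T'_\mu$ like $T_\mu$, with $S_\mu$ in place of $\bar S_\mu$. Then

$$\sum_{\mu\in\mathcal R}|T_\mu'^2-T_\mu^2|\le2Bh\sum_{\mu\in\mathcal R}\frac{\Phi_\mu}{\sqrt\mu}=O(n^{0.405}).$$

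By (1), $d(a,s)\ge z^2/(2(a+z))$ for every $0\le z\le|a-s|$. Choosing $z=T'_\mu\sqrt{\mu\Phi_\mu}$ gives

$$n\,\ell_n(p,\hat M)=\sum_\mu d(S_\mu,n\hat M_\mu)\ge\frac{1-O(n^{-0.2})}2\sum_{\mu\in\mathcal R}T_\mu'^2\ge n\,\Gamma_w(n)-O(n^{0.49}).$$

This proves Theorem 2.

**Remark** The min-max lower bounds in Corollaries 2 and 4 also cover estimators that use the symbol labels, when the supremum ranges over all finite alphabets. For a horizon $N$, merge the symbols lighter than $N^{-0.51}/4$ into one. The alphabet is now finite, and the proof above still applies for $n\le N$. Averaging any estimator over relabelings and sample orderings produces an estimator of the profile. By convexity, its expected excess loss is at most that of the original estimator, averaged over the relabelings of $p$. For Corollary 2, apply Jensen's inequality to the squares and let $N\to\infty$.

## 5 Proof of Corollary 1

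For real $t>0$ we can write $\Gamma_w(t)=\frac12\int_0^\infty w(\xi t)e^{-\xi}d\xi$, which is nonincreasing in $t$. Minkowski's inequality gives

$$\Big(\sum_{n\ge1}\Gamma_w(n)^2\Big)^{1/2}\le\|\Gamma_w\|\le\frac{\|w\|}2\int_0^\infty\xi^{-1/2}e^{-\xi}d\xi\le\sqrt{\frac\pi2}.\tag{7}$$

The error $n^{-0.505}$ is also square-summable. By Theorem 1 and the Borel-Cantelli lemma, $\sum_n\ell_n(p,\hat M^*)^2<\infty$ almost surely for every $p$. Hence the condition is necessary.

Conversely, suppose that $\sum_n\rho_n^2<\infty$, and let

$$v(t):=4\rho_{\lceil t\rceil}+4C\lceil t\rceil^{-0.505}.$$

This function is nonincreasing and square-integrable, so $tv(t)^2\to0$. Thus $w(t):=v(\max\{t,t_0\})$ belongs to $\mathcal W$ for large $t_0$. For $n\ge t_0$,

$$\Gamma_w(n)\ge\frac{1-e^{-1}}2\,w(n)\ge\rho_n+Cn^{-0.505}.$$

Theorem 2 and the Borel-Cantelli lemma complete the proof.

## 6 Proof of Corollary 2

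The upper bound follows from Theorem 1, inequality (7), and $\sum_{n\ge m}n^{-1.01}=O(m^{-0.01})$.

For the lower bound, let $p_i=ci^{-\alpha}$ with $c=1/\zeta(\alpha)$. Set

$$\beta:=\frac\alpha{\alpha+1},\qquad t_0:=\frac1{\alpha c},\qquad w(t):=c\min\{1,(t/t_0)^{-\beta}\}.$$

Direct integration gives $G_w(u)=((c/u)^{1/\alpha}-1)_+$. Hence $G_w\le G_p\le G_w+1$, so $w\in\mathcal W$ and Theorem 2 applies to $p$.

Fix $L>1$ and let $n_0:=\lceil Lt_0\rceil$. For $n\ge n_0$,

$$\Gamma_w(n)\ge\frac{w(n)}2\int_{1/L}^\infty\xi^{-\beta}e^{-\xi}d\xi.$$

As $\alpha\downarrow1$, we have $c\sim\alpha-1$, $\beta\to1/2$, and $n_0\to\infty$. Moreover,

$$\sum_{n\ge n_0}w(n)^2\ge\int_{n_0}^\infty w^2=\frac c\alpha\cdot\frac{\alpha+1}{\alpha-1}\Big(\frac{n_0}{t_0}\Big)^{1-2\beta}\longrightarrow2.$$

The squared error terms of Theorem 2, summed over $n\ge n_0$, tend to zero. Therefore

$$\liminf_{\alpha\downarrow1}\,\inf_{\hat M}\sum_{n\ge m}r_n(p,\hat M)^2\ge\frac12\Big(\int_{1/L}^\infty\xi^{-1/2}e^{-\xi}d\xi\Big)^2.$$

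Letting $L\to\infty$ yields $\pi/2$.

## 7 Proof of Corollary 3

Take $w$ from Theorem 1 and let $\varepsilon:=\eta+m^{-0.005}$. We may assume $\varepsilon\le1$, since the sum to be bounded is at most $2$. The hypothesis implies $\|\Gamma_w\|^2\ge\pi/2-O(\varepsilon)$. We first show that $w$ is almost invariant under dilations.

The maps $U_aw(t):=e^{a/2}w(e^at)$ form a group of isometries of $L^2(0,\infty)$, so $\delta(a):=\|U_aw-w\|$ is even and subadditive. Let $A$ and $A'$ be independent, with $e^A$ and $e^{A'}$ having density $\xi^{-1/2}e^{-\xi}/\sqrt\pi$. Then $\Gamma_w=\frac{\sqrt\pi}2\mathbb E[U_Aw]$, and

$$\frac\pi2-\|\Gamma_w\|^2=\frac\pi4\big(2-\|w\|^2\big)+\frac\pi8\,\mathbb E[\delta(A-A')^2].$$

Both terms on the right are nonnegative, hence both are $O(\varepsilon)$. The density of $A-A'$ is bounded below on $[-2,2]$. So for $|a|\le1$,

$$\delta(a)\le\int_0^1\big(\delta(z)+\delta(a-z)\big)dz=O(\sqrt\varepsilon).$$

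Subadditivity then gives $\delta(2\log s)=O(\sqrt\varepsilon\log s)$.

Let $p'_i:=p_{\lceil i/s\rceil}/s$ and $w':=U_{-2\log s}w$. A change of variables shows that $G_{p'}(u)=sG_p(su)$ and $G_{w'}(u)=sG_w(su)$. Since $G_w\le G_p$,

$$\int|G_{p'}-G_{w'}|=\int|G_p-G_w|=1-\frac{\|w\|^2}2=O(\varepsilon).$$

In addition,

$$\int|G_w-G_{w'}|\le\frac12\int|w^2-w'^2|\le\sqrt2\,\delta(2\log s).$$

For nonincreasing sequences, $\sum_i|p_i-p'_i|=\int|G_p-G_{p'}|$, because both sides equal the area between the two graphs. The triangle inequality finishes the proof.

## 8 Proof of Corollary 4

Let $g(t):=\sum_n\omega_ne^{-t/n}/n$. Then

$$\sum_n\omega_n\Gamma_w(n)=\frac12\int_0^\infty wg,\qquad\|g\|^2=\sum_{i,j}\frac{\omega_i\omega_j}{i+j}.$$

By Cauchy-Schwarz, the first expression is at most $\|g\|/\sqrt2$ on $\mathcal W$. Equality holds at $w=\sqrt2\,g/\|g\|$, which is nonincreasing and so belongs to $\mathcal W$. Theorems 1 and 2 give

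$$\Big|\inf_{\hat M}\sup_p\sum_n\omega_nr_n(p,\hat M)-\frac{\|g\|}{\sqrt2}\Big|\le C\sum_n\omega_nn^{-0.505}.\tag{8}$$

To bound the right side, let $w_0(t):=(t+m)^{-0.505}$. We have $n^{-0.505}=O(\Gamma_{w_0}(n))$ for $n\ge m$, and $\|w_0\|=O(m^{-0.005})$. By Cauchy-Schwarz again, the right side of (8) is $O(m^{-0.005}\|g\|)$. This proves the first claim.

For the second, take $\omega_n=1$ for $1\le n\le N$. The right side of (8) is $O(N^{0.495})$, and

$$\|g\|^2=\sum_{i,j\le N}\frac1{i+j}=2N\log2+O(\log N).$$
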